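# Online MAX SAT in Random Order: Density Thresholds and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider MAX SAT when the variables arrive in uniformly random order and must be set irrevocably. In adversarial order, $\frac34$ is the best possible ratio. We show that in random order, on instances of sufficient density, a greedy algorithm matches any given offline approximation algorithm up to a vanishing loss. An instance with $n$ variables and total weight $W$ has density at least $d$ if no two variables share clauses of total weight more than $W/(nd)$. The algorithm is given $n$ and $d$.

For clauses of length at most two, the optimal loss is $\Theta(d^{-1/3})W$ once $n$ exceeds a constant multiple of $d$. For length at most three, the threshold density for a vanishing loss is of order $\log n$. For every fixed length $k$, the threshold is governed by $(k-1)$-query locally decodable codes: a constant loss is unavoidable at some polynomial density if and only if such codes of polynomial length exist. If every variable has degree $O(W/n)$, any growing density suffices. The algorithm applies to every constraint satisfaction problem over a fixed domain, and the lower bounds hold even with full clause information.

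## 1 Introduction

An instance of MAX SAT consists of weighted disjunctions over Boolean variables, and the goal is to satisfy as much weight as possible. Poloczek and Schnitger [16] showed that a randomized greedy algorithm achieves $\frac34$ of the optimum. Van Zuylen [20] gave a much simpler rule with the same guarantee, and analyzed it with a potential function. Both algorithms are *online*: they take the variables in any order, and fix each one without looking at the later ones. A deterministic version that makes two passes was found afterwards [17].

For adversarial order this ratio is optimal. Poloczek [15] proved this when the signs of the other literals in a clause are hidden, and Lalani [12] recently proved it when an arriving variable reveals its clauses completely. Pena and Borodin [14] compare the information models. Offline algorithms do better: Avidor, Berkovitch and Zwick [2] achieve $0.7968$, and a recent preprint [22] gives $\frac56$.

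Van Zuylen ends her paper by suggesting that the order of the variables could be a source of further improvement. Her evidence is the result of Costello, Shapira and Tetali [6] that Johnson's algorithm beats $\frac23$ in random order. The same authors show, however, that the greedy algorithm for MAX CUT gains nothing from a random order in the worst case. We ask how far the order can take us: *when does a random order remove the cost of deciding online altogether?*

We answer this in terms of density. Let $W$ be the total weight, and let $w_{uv}$ be the weight of the clauses that contain both $u$ and $v$. An instance has *density at least $d$* if
$$w_{uv}\le \frac{W}{nd}\qquad\text{for all } u\neq v .$$
A simple graph with $m$ edges has density $m/n$. An unweighted formula with $m$ clauses, in which any two variables share $O(1)$ clauses, has density $\Omega(m/n)$.

Our algorithm is given $n$, $d$ and an arbitrary offline $\alpha$-approximation algorithm. It calls that algorithm once, on a short prefix of the input, and is greedy from then on. Its expected value is at least $\alpha\,OPT-\ell W$, where the loss $\ell$ behaves as follows.

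- For clauses of length at most two, $\ell=O(d^{-1/3})$. For $\alpha=1$ and $n$ at least a constant multiple of $d$, no online algorithm does better (Theorems 3 and 4).
- For clauses of length at most three, $\ell\to0$ if $d/\log n\to\infty$. At density $c\log n$, for some $c>0$, every online algorithm loses a constant fraction of the optimum (Corollary 10).
- For clauses of any fixed length $k$, the loss is bounded in terms of the best $(k-1)$-query locally decodable code of length $O(n)$ for about $d$ message bits. Conversely, a code of length $N$ for $K$ bits gives hard instances with $O(NK)$ variables and density $\Omega(K)$ (Theorems 8 and 9).
- If every variable occurs in clauses of total weight $O(W/n)$, then $\ell\to0$ as $d\to\infty$, whatever the clause lengths (Theorem 7).

For MAX SAT and MAX CUT we have $OPT\ge W/2$, so these additive bounds give competitive ratios. For example, on all simple graphs of growing average degree, online MAX CUT has ratio $1-o(1)$ with unlimited computation. In polynomial time it has ratio $0.878-o(1)$, using [9]. Density alone does not help in adversarial order (Remark 5).

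Solving a sample and extending the solution greedily goes back to Goldreich, Goldwasser and Ron [10]. The closest work to ours is that of Mathieu and Schudy [13]. They analyze a greedy extension in random order by following an extrapolated value of the partial solution, and our potential function adapts this idea. Their error is $\varepsilon n^k$, which is useful only when there are $\Omega(n^k)$ constraints. Sampling theorems for the optimal value appear in [1,3,18], and offline schemes for sparser instances in [8]. Those results do not concern irrevocable decisions. The column norm in Theorem 3, and its use with symmetrization, come from Rudelson and Vershynin [18]. The relation between locally decodable codes and suprema of random polynomials was developed by Briët, Dvir and Gopi [4] and by Briët and Gopi [5]. To our knowledge, their connection with online algorithms is new.

Section 2 gives the algorithm and reduces its analysis to a sampling error. Section 3 settles clauses of length two, and Section 4 treats longer clauses. Section 5 proves the two reductions involving codes.

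## 2 A Potential Function for Random Order

We work with general constraints. The variables take values in a fixed finite set $A$. A constraint $e$ involves between $1$ and $k$ distinct variables, and we also write $e$ for this set. It has a weight $w_e>0$ and a payoff $f_e:A^e\to[0,w_e]$. Several constraints may involve the same variables. Let
$$F=\sum_e f_e,\qquad W=\sum_e w_e,\qquad OPT=\max F,\qquad \deg(v)=\sum_{e\ni v}w_e .$$
We set $w_{vv}=0$. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $k$ and $|A|$.

Our algorithm needs to see a constraint only when its last variable arrives. This is less information than the algorithm of [20] receives. Let $\ell_k(n,d)$ be the best bound on $(OPT-E[ALG])/W$ that a randomized online algorithm can guarantee in this model. Here the order is random, computation is unlimited, and the instances are all MAX SAT instances with $n$ variables, clauses of length at most $k$ and density at least $d$. Our lower bounds on $\ell_k$ remain valid if each variable reveals all of its clauses completely.

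The algorithm draws $n$ independent uniform numbers from $[0,1]$, and assigns them to the arriving variables in increasing order. The resulting arrival times $T_v$ are independent and uniform. We treat arithmetic on these times as exact. Let $S_t=\{v:T_v\le t\}$, and define
$$F_t=\sum_{e\subseteq S_t}t^{-|e|}f_e .$$
For every fixed assignment, $F_t$ is an unbiased estimate of $F$.

Let $z$ be a partial assignment with domain $\operatorname{dom}z$. For a variable $v$, assigned or not, and for $a\in A$, put
$$h_v(a;t,z)=\sum_{e\ni v:\ e\setminus v\,\subseteq\,\operatorname{dom}z}t^{1-|e|}f_e(a,z),\qquad m_v(t,z)=\max_{a\in A}h_v(a;t,z).$$
In $f_e(a,z)$, the variable $v$ has value $a$ and the other variables have their values in $z$.

We assume an offline algorithm with expected ratio $\alpha\le1$ on all instances obtained from the input by deleting constraints and rescaling payoffs. Exhaustive search gives $\alpha=1$. The online algorithm has a parameter $\delta\in(0,1)$, and maintains a *virtual assignment* $x$.

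1. Set the variables that arrive by time $\delta$ arbitrarily.
2. At time $\delta$, run the offline algorithm on $F_\delta$. Let $x$ be its answer, an assignment to $S_\delta$.
3. When $v$ arrives at time $t>\delta$, set it to a value $a$ that maximizes $h_v(a;t,x)$, and extend $x$ by $x_v=a$.

Apart from the one offline call, this takes polynomial time.

The potential is $\Phi(t)=F_t(x)$. Each arrival raises it, and between arrivals it falls, because the factors $t^{-|e|}$ decrease. The rise comes from the best values of the variables outside $S_t$, and the fall from the current values of those inside. Hence $\Phi$ cannot decrease much as long as $S_t$ is representative. With $\xi_v=\mathbf 1_{\{v\in S_t\}}$, we measure this by
$$\Gamma(t)=E\Big[\max_{z:\ \operatorname{dom}z\subseteq S_t}\ \sum_v(\xi_v-t)\,m_v(t,z)\Big].$$

**Lemma 1.** *The algorithm above satisfies*
$$E[ALG]\ \ge\ \alpha\,OPT-k\delta W-\int_\delta^1\frac{\Gamma(t)}{t^2(1-t)}\,dt .$$

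*Proof.* If $x^*$ is optimal, then $E[\Phi(\delta)]\ge\alpha E[F_\delta(x^*)]=\alpha\,OPT$. At the end, $\Phi(1)=F(x)$. The output differs from $x$ only on $S_\delta$, and the constraints that meet $S_\delta$ have expected weight at most $k\delta W$. It remains to bound $E[\Phi(1)-\Phi(\delta)]$. Below, $x$ denotes the virtual assignment at the time under consideration.

Between arrivals,
$$\Phi'(t)=-\sum_{e\subseteq S_t}|e|\,t^{-|e|-1}f_e(x)=-\frac1{t^2}\sum_{v\in S_t}h_v(x_v;t,x)\ \ge\ -\frac1{t^2}\sum_v\xi_v\,m_v(t,x).$$

If $v$ arrives at time $t>\delta$, then $\Phi$ jumps by $m_v(t,x)/t$. Let $M_v(t)$ be the value of $m_v(t,x)$ in the run in which $v$ is withheld and the other arrival times are unchanged. This value is independent of $T_v$, and it equals $m_v(t,x)$ until $v$ arrives. The expected jump due to $v$ is therefore
$$\int_\delta^1\frac{E[M_v(t)]}{t}\,dt=\int_\delta^1\frac{E[(1-\xi_v)\,m_v(t,x)]}{t(1-t)}\,dt .$$

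We add the two contributions and use the identity
$$\frac{1-\xi_v}{t(1-t)}-\frac{\xi_v}{t^2}=-\frac{\xi_v-t}{t^2(1-t)} .$$
Since $\operatorname{dom}x=S_t$, we have $E\big[\sum_v(\xi_v-t)m_v(t,x)\big]\le\Gamma(t)$, and the lemma follows. □

### 2.1 The Sampling Error

The set $S_t$ enters $\Gamma(t)$ twice: it selects the summands, and it restricts $z$. The next lemma separates these two roles.

Let $S'$ be an independent copy of $S_t$. Put $U=S_t\cup S'$ and $B=S_t\triangle S'$, and let the $\sigma_v$ be independent uniform signs. For a family $\varphi=(\varphi_v)$ of functions of $z$, define
$$\operatorname{Rad}(\varphi)=E_{U,B,\sigma}\Big[\max_{z:\ \operatorname{dom}z\subseteq U}\ \sum_{v\in B}\sigma_v\varphi_v(z)\Big].$$

**Lemma 2.** *We have $\Gamma(t)\le 2\sum_{a\in A}\operatorname{Rad}\big(h(a;t,\cdot)\big)$.*

*Proof.* Let $\xi'$ be the indicator vector of $S'$. In the definition of $\Gamma(t)$, write $\xi_v-t=E[\xi_v-\xi'_v\mid S_t]$. Move this expectation outside the maximum, and then allow every $z$ with $\operatorname{dom}z\subseteq U$. Both steps can only increase the value. Given $U$ and $B$, the differences $\xi_v-\xi'_v$ are independent uniform signs on $B$, and zero elsewhere. Thus $\Gamma(t)\le\operatorname{Rad}(m(t,\cdot))$.

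The functional $\operatorname{Rad}$ is nonnegative, subadditive and invariant under negation. By the contraction principle [19, Lemma 26.9], it does not increase when a 1-Lipschitz map is applied to each $\varphi_v$. From $\max(\varphi,\psi)=\varphi+(\psi-\varphi)^+$ we get
$$\operatorname{Rad}(\max(\varphi,\psi))\le2\operatorname{Rad}(\varphi)+\operatorname{Rad}(\psi).$$
Induction on $|A|$ completes the proof. □

## 3 A Tight Bound for Clauses of Length Two

**Theorem 3.** *Let $k=2$ and $R=\sum_u\big(\sum_v w_{uv}^2\big)^{1/2}$. For every $\delta\in(0,1)$,*
$$E[ALG]\ \ge\ \alpha\,OPT-2\delta W-CR/\sqrt\delta .$$
*If the density is at least $d\ge1$, then $\delta=\frac12d^{-1/3}$ gives $E[ALG]\ge\alpha\,OPT-Cd^{-1/3}W$.*

*Proof.* Let $f_{vu}$ be the sum of the payoffs on the pair $\{v,u\}$, so that $0\le f_{vu}\le w_{uv}$. Up to a term that does not depend on $z$,
$$h_v(a;t,z)=\frac1t\sum_{u\in\operatorname{dom}z}f_{vu}(a,z_u).$$
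Such a term contributes zero to $\operatorname{Rad}$. The maximum over $z$ can be taken separately for each $u$. By the Cauchy–Schwarz inequality,
$$\operatorname{Rad}(h(a;t,\cdot))\le\frac1t\,E\sum_{u\in U}\sum_{a'\in A}\Big|\sum_{v\in B}\sigma_vf_{vu}(a,a')\Big|\le\frac{|A|}t\,E\sum_{u\in U}\Big(\sum_{v\in B}w_{uv}^2\Big)^{1/2}.$$

The event $u\in U$ has probability at most $2t$, and is independent of $B\setminus\{u\}$. Each $v$ lies in $B$ with probability $2t(1-t)$. Jensen's inequality and Lemma 2 now give $\Gamma(t)\le C\sqrt{t(1-t)}\,R$. The first claim follows from Lemma 1, since
$$\int_\delta^1t^{-3/2}(1-t)^{-1/2}\,dt=2\sqrt{(1-\delta)/\delta}.$$

For the second claim, $\sum_vw_{uv}^2\le\deg(u)\,W/(nd)$ and $\sum_u\deg(u)\le2W$. Hence $R\le W\sqrt{2/d}$. □

In both of our lower bounds, the algorithm may know the whole formula in advance except for the signs of the unit clauses. It learns each such sign when the variable arrives. It may also know all arrival times in advance. We write Boolean values as $\pm1$.

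**Theorem 4.** *There are constants $c,C>0$ such that $\ell_2(n,d)\ge c\,d^{-1/3}$ whenever $d\ge1$ and $n\ge Cd$.*

*Proof.* We first build a block of $s$ variables, where $s$ exceeds a large constant. Each pair $u,v$ carries the clauses $x_u\vee\bar x_v$ and $\bar x_u\vee x_v$, of weight $1$. Each variable $v$ has a unit clause of weight $s/4$, which asks for $x_v=b_v$.

To choose the $b_v$, draw a uniform sign $\theta$. Given $\theta$, let the $b_v$ be independent signs with mean $\theta\beta$, where $\beta=\frac12s^{-1/3}$. Put $H=\sum_vb_v$.

Up to an additive constant, the value of $x$ is $\frac14(\sum_vx_v)^2+\frac s8\sum_vb_vx_v$. Let $\mu$ be a majority value of $x$, and let $j\le s/2$ be the number of variables that differ from $\mu$. The value is then at most
$$\frac{s^2}4-\frac{js}2+\frac s8(\mu H+2j).$$
Comparing with the better of the two constant assignments, we obtain
$$OPT-F(x)\ \ge\ \frac s8\big(|H|-\mu H\big)+\frac{sj}4. \tag{1}$$

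Let $r=\lfloor s^{2/3}\rfloor$, and let $Z$ be the number of variables among the first $r$ that are set to $-\theta$. The relative entropy between the two possible laws of the first $r$ signs $b_v$ is
$$r\beta\ln\frac{1+\beta}{1-\beta}\le2.2\,r\beta^2\le0.55 .$$
By Pinsker's inequality, their total variation distance is below $0.6$. Each of the first $r$ decisions therefore differs from $\theta$ with probability at least $\frac15$, and $E[Z]\ge r/5$.

By Chebyshev's inequality, $\theta H\ge\beta s/2$ except with probability $16s^{-1/3}$. Assume that this holds. If $\mu=\theta$, then $j\ge Z$, and (1) is at least $sZ/4$. If $\mu=-\theta$, then (1) is at least $\beta s^2/8\ge sZ/16$. The expected loss is thus at least
$$\frac s{16}\Big(\frac r5-16s^{-1/3}r\Big)\ge c\,s^{5/3}.$$

The block has weight between $s^2$ and $2s^2$. Take $\lfloor n/s\rfloor$ independent blocks, and leave the remaining variables unused. The argument applies to each block, because the others carry no information about it. The total weight is at least $ns/2$ and $w_{uv}\le2$, so the density is at least $s/4$. Choose $s$ to be the larger of $\lceil4d\rceil$ and the required constant. □

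**Remark 5.** The random order is essential. Let $u_1,\dots,u_s$ arrive before $v_1,\dots,v_s$. For every $i,j$, include the two clauses that express $b_ix_{u_i}=x_{v_j}$, where the $b_i$ are independent uniform signs. The formula is satisfiable and has density $s/2$. If the signs of the other literals are hidden, as in [15,20], then the $x_{u_i}$ are chosen independently of $b$. The expected value is at most $\frac32s^2+\frac s2E|\sum_ib_ix_{u_i}|$, which is $(\frac34+o(1))\,OPT$.

## 4 Longer Clauses

For general $k$, we express the sampling error through a parameter of the underlying weighted hypergraph. Introduce a coordinate $y_{u,a}$ for each variable $u$ and each value $a\in A$. For a set $M$ of coordinates, let $y^M$ be their product.

A *test family* chooses two things for each pair $(e,v)$ with $v\in e$:

- a coefficient $c_{e,v}\in[-w_e,w_e]$;
- a set $M_{e,v}$ consisting of one coordinate $(u,a_u)$ for each $u\in e\setminus v$.

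It defines the polynomials $g_v(y)=\sum_{e\ni v}c_{e,v}\,y^{M_{e,v}}$. The *width* $\omega$ of the instance is the maximum, over all test families, of
$$E_\sigma\Big[\max_{y\in\{\pm1\}^{[n]\times A}}\ \sum_v\sigma_vg_v(y)\Big].$$
The polynomials are multilinear, so the value is unchanged if $y$ ranges over the solid cube.

**Lemma 6.** *For $\delta\le\frac12$, we have $E[ALG]\ge\alpha\,OPT-C(\delta W+\delta^{-k}\omega)$.*

*Proof.* Encode $z$ by $y_{u,a}=\mathbf 1_{\{z_u=a\}}$, with all coordinates of an unassigned variable equal to zero. Expand each $f_e(a,z)$ over the assignments to $e\setminus v$. This writes $h(a;t,\cdot)$ as $t^{1-k}$ times a sum of at most $|A|^{k-1}$ test families. Restricting a test family to $v\in B$ gives another test family. Hence $\operatorname{Rad}(h(a;t,\cdot))\le Ct^{1-k}\omega$.

The same quantity is also at most $t^{1-k}E\sum_{v\in B}\deg(v)\le Ct^{1-k}(1-t)W$. By Lemma 2,
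$$\Gamma(t)\le Ct^{1-k}\min\{\omega,(1-t)W\}.$$
In the integral of Lemma 1, the range $t\le\frac12$ contributes at most $C\delta^{-k}\omega$. For $t\ge\frac12$, we bound the minimum by the geometric mean. That range then contributes at most $C\sqrt{\omega W}\le C(\delta W+\omega/\delta)$. □

When no variable has an unusually large degree, the width can be bounded by a sampling argument in the style of Katz and Trevisan [11].

**Theorem 7.** *For every domain $A$, $\varepsilon>0$ and $\lambda\ge1$, there are $k$, $\delta$ and $d_0$ with the following property. Take any instance, with no bound on its arity, that has density at least $d_0$ and satisfies $\deg(v)\le\lambda W/n$ for all $v$. Then the algorithm, run on the constraints with at most $k$ variables, achieves $E[ALG]\ge\alpha\,OPT-\varepsilon W$.*

*Proof.* We have $\sum_ew_e|e|\le\lambda W$. For $k=\lceil2\lambda/\varepsilon\rceil$, the ignored constraints therefore weigh at most $\varepsilon W/2$. We keep $W$ as an upper bound on the remaining weight, and show that the remaining instance has $\omega/W\to0$ as the density $d$ grows. The theorem then follows from Lemma 6, by choosing first $\delta$ and then $d_0$.

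Fix a test family and a point $y$. Let $X$ contain each variable independently with probability $\rho\le\frac13$, and put
$$\hat g_v=\sum_{e\ni v:\ e\setminus v\subseteq X}\rho^{1-|e|}\,c_{e,v}\,y^{M_{e,v}} .$$
This is an unbiased estimate of $g_v(y)$. Two of its terms are independent unless their constraints share a variable besides $v$, and then their covariance is at most $\rho^{1-k}w_ew_{e'}$. Hence
$$\operatorname{Var}(\hat g_v)\le k\rho^{1-k}\deg(v)\,\frac W{nd},\qquad E\sum_v|\hat g_v-g_v(y)|\le kW\sqrt{\rho^{1-k}/d}.$$

Truncate $\hat g_v$ to $[-\deg(v),\deg(v)]$, which does not increase the error. By Markov's inequality, some $X$ with $|X|\le3\rho n$ has at most three times the stated error.

The vector $\hat g$ is determined by $X$ and the coordinates of $y$ that belong to $X$. As $y$ varies, we therefore use at most $\exp(Cn\rho\log\frac1\rho)$ vectors. Each has squared norm at most $\sum_v\deg(v)^2\le k\lambda W^2/n$.

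For a finite set $\mathcal V$ of vectors of norm at most $L$, Massart's inequality [19, Lemma 26.8] gives $E\max_{g\in\mathcal V}\langle\sigma,g\rangle\le L\sqrt{2\ln|\mathcal V|}$. Thus
$$\omega\le CW\Big(\sqrt{\lambda\rho\log(1/\rho)}+\sqrt{\rho^{1-k}/d}\Big).$$
With $\rho=d^{-1/k}$, the expression in parentheses tends to zero. □

## 5 An Equivalence with Locally Decodable Codes

We now drop the condition on the degrees. A *$q$-query decoder* of length $N$ for $K$ bits is a list of polynomials
$$P_j(y)=\sum_{M\in\mathcal M_j}c_{j,M}\,y^M,\qquad j=1,\dots,K,$$
on $\{\pm1\}^N$. Here $|c_{j,M}|\le1$, and each $\mathcal M_j$ is a family of disjoint nonempty sets of size at most $q$. Its *advantage* is
$$\frac1{NK}\,E_b\Big[\max_y\sum_jb_jP_j(y)\Big],$$
where $b$ is uniform in $\{\pm1\}^K$. One should think of the maximizing $y$ as an encoding of $b$, and of each set in $\mathcal M_j$ as a way to guess $b_j$.

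Let $\Lambda_q(N,K)$ be the largest possible advantage. The advantage is convex in the coefficients, so this maximum is attained with all $c_{j,M}=\pm1$.

**Theorem 8.** *Let $k\ge2$ and $d\ge1$. Let $N=(|A|+k^2)n$, and let $\gamma\ge\Lambda_{k-1}(N,\lceil d\rceil)$. With $\delta=\min\{\frac12,\gamma^{1/(k+1)}\}$, the algorithm satisfies*
$$E[ALG]\ \ge\ \alpha\,OPT-C\gamma^{1/(k+1)}W$$
*on every instance with $n$ variables, arity at most $k$ and density at least $d$.*

*Proof.* By Lemma 6, it suffices to show that $\omega\le C\gamma W$. Put $K=\lceil d\rceil$ and $\Delta=W/(nd)$, and fix a test family.

The pairs $(e,v)$ with $|e|=1$ contribute zero, so we discard them. We call each remaining pair $I=(e,v)$ an *incidence*. It has *center* $v$, weight $w_e\le\Delta$, coefficient $c_I$ and set $M_I$.

We first split the coordinates. For each coordinate, distribute the incidences that use it among copies of that coordinate. Do this so that every copy carries weight at most $2\Delta K$, and all but one carry at least $\Delta K$. Letting the copies vary independently can only increase the maximum over $y$. The total weight over all copies is at most $k^2W$, so there are at most $|A|n+k^2W/(\Delta K)\le N$ copies.

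Next we extract disjoint sets. Give each variable an independent uniform color $\chi(v)\in[K]$. Mark each incidence independently with probability $pw_e/\Delta$, where $p=1/(6k)$. Two incidences *conflict* if they share a copy and their centers have the same color. An incidence *survives* if it is marked and conflicts with no other marked incidence.

Fix $I=(e,v)$ and one of its copies, belonging to a variable $u$. The other incidences at this copy with center $v$ have total weight at most $w_{uv}\le\Delta$. Those with a different center have total weight at most $2\Delta K$, and each has the color of $v$ with probability $1/K$. This copy therefore causes at most $3p$ marked conflicts in expectation. There are at most $k-1$ copies in $M_I$, so $I$ survives with probability
$$\pi_I\ge \frac{pw_e}{2\Delta}.$$

Put $c'_I=pc_I/(2\Delta\pi_I)$, which lies in $[-1,1]$. For every $\sigma$ and $y$,
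$$\sum_{I=(e,v)}\sigma_vc_I\,y^{M_I}=\frac{2\Delta}p\;E\Big[\sum_{I=(e,v)\text{ survives}}\sigma_vc'_I\,y^{M_I}\Big].$$
Take the maximum over $y$ inside the expectation, and average over $\sigma$. Now replace $\sigma_v$ by $\sigma_vb_{\chi(v)}$, where $b\in\{\pm1\}^K$ is uniform and independent of everything else. This does not change the distribution.

Fix $\sigma$, the colors and the marks. The surviving incidences of each color have disjoint sets, so they form a $(k-1)$-query decoder for $b$. Hence
$$\omega\le\frac{2\Delta}p\,NK\gamma\le C\gamma W,$$
where we used $\Delta Kn\le2W$. □

For the converse, we hide a message in the unit clauses. An offline algorithm can encode all of it. An online algorithm must write most of its codeword before the last bits are known.

**Theorem 9.** *Let $q\ge1$, and suppose that $\Lambda_q(N,K)\ge\gamma>0$. There are constants $c,C>0$, depending only on $q$, such that for every $n\ge CNK$,*
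$$\ell_{q+1}(n,\,c\gamma K)\ \ge\ c\gamma^2 .$$

*Proof.* Take a decoder with advantage at least $\gamma$ and coefficients $\pm1$.

We first make its sets nearly disjoint across different $j$. Choose a prime $T$ with $\max(K,q)<T\le2\max(K,q)$, and put $L=NT$. Introduce variables $y_{a,i,\tau}$ for $a\in[N]$, $i\in[q]$ and $\tau\in\mathbb Z_T$. Define
$$Q_j(y)=\sum_{M=\{a_1<\dots<a_r\}\in\mathcal M_j}\ \sum_{\tau\in\mathbb Z_T}c_{j,M}\prod_{i=1}^ry_{a_i,\,i,\,\tau+ij}.$$
Each $Q_j$ has at most $L$ monomials, and they are pairwise disjoint. Two variables in a common monomial determine $(i-i')j \bmod T$ for some $i\ne i'$, and hence they determine $j$. So any two variables lie together in at most one monomial of one $Q_j$.

For $J\subseteq[K]$, let
$$V(J)=E_b\Big[\max_y\sum_{j\in J}b_jQ_j(y)\Big].$$
Giving all $y_{a,i,\tau}$ with the same $a$ a common value shows that $V([K])\ge\gamma KL$.

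Choose $J$ to maximize $V(J)-\frac\gamma2L|J|$. This maximum is at least $\frac\gamma2KL$, and $V(J)\le L|J|$, so $|J|\ge\gamma K/2$. The choice of $J$ also gives
$$V(J\setminus J')\le V(J)-\tfrac\gamma2L|J'|\qquad\text{for all }J'\subseteq J. \tag{2}$$

The formula has one further variable $z_j$ for each $j\in J$, with a unit clause of weight $L$ that asks for $z_j=b_j$. The signs $b_j$ are independent and uniform. For each signed monomial $\pm y^M$ of $Q_j$, we include the $2^{|M|}$ clauses of weight $1$ that express $z_j=\pm y^M$. All of them hold if this equation holds, and exactly one fails otherwise.

Up to an additive constant, the value of an assignment is
$$\frac12\sum_{j\in J}z_j\big(Q_j(y)+Lb_j\big).$$
Since $|Q_j|\le L$, the choice $z_j=b_j$ is best for every $y$. If $y$ denotes the algorithm's output, its expected loss is therefore at least
$$\frac12\Big(V(J)-E\sum_{j\in J}b_jQ_j(y)\Big). \tag{3}$$

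Let $\eta=\gamma/(4q)$, and call a variable *late* if it arrives after time $1-\eta$. Let $J'$ be the set of $j$ for which $z_j$ is late. This set is independent of $b$. By (2),
$$E\sum_{j\in J\setminus J'}b_jQ_j(y)\le E[V(J\setminus J')]\le V(J)-\tfrac\gamma2\eta L|J|.$$

Now let $j\in J'$. A monomial of $Q_j$ with no late variable is fixed before $b_j$ is revealed, so it contributes zero in expectation. For any given monomial, the probability that both $z_j$ and one of its variables are late is at most $q\eta^2$. Hence
$$E\sum_{j\in J'}b_jQ_j(y)\le q\eta^2L|J|.$$
It follows that (3) is at least $\frac12\big(\frac\gamma2\eta-q\eta^2\big)L|J|=\gamma^2L|J|/(32q)$.

The formula has weight between $L|J|$ and $(2^q+1)L|J|$, so this loss is at least a $c\gamma^2$ fraction of its weight. It has $n_0\le(q+1)L\le CNK$ variables, and any two of them share weight at most $2^q$.

For $n\ge n_0$, take $\lfloor n/n_0\rfloor$ copies with independent signs. The bound on the loss holds in each copy. The density is at least $|J|/(2^{q+1}(q+1))\ge c\gamma K$. □

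### 5.1 The Resulting Thresholds

A binary *$q$-query locally decodable code* encodes $K$ bits into $N$ bits. Each message bit can be recovered with probability $\frac12+\Omega(1)$ from $q$ queries, even after a constant fraction of the codeword is corrupted. We use four known facts, for fixed $q$.

(i) Such a code gives $\Lambda_q(CN,K)\ge c$, where the constants depend only on $q$ and the two decoding parameters. This is the standard normal form [11,21].

(ii) If $\Lambda_q(N,K)\ge\gamma$, then there is such a code with length $O(N)$ and $\Omega(K)$ message bits, where all constants depend only on $q$ and $\gamma$. Indeed, querying each set of $\mathcal M_j$ with probability $1/N$, and otherwise guessing, gives an average-case smooth code. Briët, Dvir and Gopi [4] convert these into locally decodable codes.

(iii) Efremenko [7] constructs binary 3-query codes of length $\exp\exp\big(O(\sqrt{\log K\log\log K})\big)$.

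(iv) Consider $K$ multilinear polynomials on $\{0,1\}^N$ of degree at most $q$ with $0/1$ coefficients, each having disjoint monomials. Briët and Gopi [5] show that their joint image has Gaussian width $O\big(N\sqrt{KN^{1-1/\lceil q/2\rceil}\log N}\big)$.

To apply (iv) to a decoder with coefficients $\pm1$, substitute $y=2x-1$. Then group the resulting monomials by sign, by the size of the original set, and by the positions retained. This gives a bounded number of families of the required form, together with constant terms that contribute zero. Averages over random signs are at most a constant times Gaussian averages, so
$$\Lambda_q(N,K)\le C\sqrt{\frac{N^{1-1/\lceil q/2\rceil}\log N}{K}}. \tag{4}$$

**Corollary 10.** *Fix $k\ge3$.*

*(a) We have $\ell_3(n,d)\le C(\log n/d)^{1/8}$ for $n\ge2$ and $d\ge1$. For all large $n$, we have $\ell_3(n,c\log n)\ge c$.*

*(b) For $k\ge4$, we have $\ell_k(n,d)\to0$ if $d/(n^{1-1/\lfloor k/2\rfloor}\log n)\to\infty$. For all large $n$, we have $\ell_k(n,d)\ge c$ at*
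$$d=\exp\big(c(\log\log n)^2/\log\log\log n\big).$$

*(c) There is $\gamma>0$ with $\ell_k(n,n^\gamma)\ge\gamma$ for infinitely many $n$ if and only if binary $(k-1)$-query locally decodable codes of length $K^{O(1)}$, with fixed decoding parameters, exist for infinitely many $K$.*

*Proof.* The upper bounds in (a) and (b) follow from Theorem 8 and (4), with $\alpha=1$.

For the lower bound in (a), use the Hadamard code. Index the coordinates by subsets $X\subseteq[K]$, and let $\mathcal M_j$ consist of the pairs $\{X,X\triangle\{j\}\}$, with coefficient $1$. The point $y_X=\prod_{j\in X}b_j$ shows that $\Lambda_2(2^K,K)\ge\frac12$. Apply Theorem 9 with $K=\lfloor\frac12\log_2n\rfloor$.

For the lower bound in (b), use (i) and (iii) with $\log K$ a small constant times $(\log\log n)^2/\log\log\log n$. Then $NK=n^{o(1)}$, and Theorem 9 applies with $q=3$.

For (c), suppose that $\ell_k(n,n^\gamma)\ge\gamma$. Theorem 8 gives $\Lambda_{k-1}(Cn,\lceil n^\gamma\rceil)\ge(\gamma/C)^{k+1}$, and (ii) gives a code of polynomial length. Conversely, take a code of polynomial length. By (i) and Theorem 9, there is a constant loss at density $\Omega(K)$ with $n=K^{O(1)}$ variables. □

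## 6 Conclusion and Future Directions

A random order allows one greedy pass to reproduce the guarantee of any offline algorithm, provided that the instance is dense enough. The density required is any growing function for clauses of length two, and has threshold of order $\log n$ for length three. For longer clauses we have not located the threshold. Corollary 10 shows that even deciding whether it is polynomial would settle the existence of constant-query locally decodable codes of polynomial length.

Several questions do not seem to face this barrier. Our results do not determine the best random-order ratio on instances of bounded density. We know the exact rate at which the loss vanishes only for $k=2$. Finally, our algorithm relies on the random order to obtain a representative sample. It would be interesting to know whether a deterministic rule for choosing the next variable, of the kind that van Zuylen suggests, can obtain one as well.
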